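# Deterministic Multi-Agent Assignment under Multiplier Disagreement Is Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-augmented reinforcement learning coordinates $N$ agents that must cover $M>N$ regions for prescribed fractions of time. Each agent acts on its own copy of the dual variables, and feasibility is deduced from a bound on the error in these copies. We ask what such a bound can guarantee for the best possible assignment rule. For deterministic rules and slow dual updates, the thresholds can be guaranteed if and only if they fit into $N$ unit bins, however small the permitted error. Thus the best rule gives each agent a private territory and needs no communication. The guaranteed total load drops from $N$ under exact agreement to $(N+1)/2$. The same obstruction applies to randomized rules that maximize the Lagrangian accurately enough. When a single deterministic rule must serve all thresholds, the optimal load is exactly $\lceil N/2\rceil$. We also determine the exact region for general randomized rules, which still lose a constant fraction of the team.

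## I. Introduction

Constrained Reinforcement Learning expresses competing requirements as thresholds on long-run rewards. When no fixed weighting of the rewards produces a feasible policy, state augmentation [1] makes the Lagrange multipliers an input of the policy and keeps updating them during deployment. The policy then moves between requirements as their multipliers rise and fall.

Agorio et al. [2], [3] apply this idea to multi-agent assignment. Their ideal policy sends the $N$ agents to the $N$ regions with the largest multipliers. Each agent holds only a gossiped copy of those multipliers, and [3] introduces a contractive update that keeps the expected error of the copies bounded over a stochastic graph. Under approximation and Lipschitz assumptions, [3, Theorem 1] gives approximate feasibility for thresholds $c$ with $\|c\|_\infty<1$ and $\|c\|_1\le N-1$. The network enters that proof only through the error bound. A related analysis for additive rewards [4] also passes from consensus error to constraint violation by Lipschitz continuity.

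These results suggest that small disagreement has a small cost. However, two agents that rank nearly equal multipliers differently may go to the same region, which wastes a whole agent. We therefore ask: *which thresholds can any assignment rule guarantee, knowing only that the copies are close?*

Robustness of discontinuous feedback to measurement error is a classical subject for a single controller [5]. The closest work on teams concerns multi-player bandits. Bubeck, Budzinski and Sellke [6] use shared randomness to avoid collisions between players with nearby estimates. Liu and Sellke [7] prove a topological obstruction for two players and three arms, and reduce larger teams to that case. Their obstruction forces a loss at some inputs, but does not identify which long-run demands remain attainable. Multilabeled Sperner lemmas [8] likewise find points at which many agents are undecided at once.

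In this work, we determine the attainable thresholds. For deterministic rules they are exactly the packable ones (Theorem 1). In scheduling terms, disagreement reduces global scheduling to partitioned scheduling, whose load bound $(N+1)/2$ is well known [9]. If the rule must be chosen before the thresholds, as in the training stage of [3], then $2K-1$ agents are necessary and sufficient for an integer load $K$ (Theorem 2). Private randomization gives the region of independent coverage (Proposition 2), whose inefficiency has been studied in security games [10]. To our knowledge, these characterizations are new.

The main proof combines an alternating-tree argument in the style of Haxell [11] and Svensson [12] with an excess-demand fixed point of the kind used in equilibrium theory [13]. The step joining them shows that, for unpackable thresholds, the ways of failing form a contractible set.

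Sections II and III give the model. Section IV states and proves the main results. Section V evaluates them for the team size used in [3], and Section VI concludes. Auxiliary proofs are in the Appendix.

## II. Problem Formulation

Consider $N$ agents and $M>N$ disjoint regions, and write $[M]=\{1,\dots,M\}$. In rollout $k$, agent $n$ selects a region $a_k^n\in[M]$ and stays there. We neglect travel time, as does the ideal policy in [3, Lemma 1]. A joint action $a$ earns the reward vector
$$r_m(a)=\max_{n}\mathbb 1[a^n=m],\qquad m\in[M].$$
The team must achieve a long-run average reward of at least $c\in[0,1]^M$. We call $\|c\|_1$ the *load*. Vector inequalities and the positive part $[\cdot]_+$ are entrywise, and $c(B)=\sum_{m\in B}c_m$.

Let $\mathcal P$ be the polytope of row-stochastic $N\times M$ matrices $P=(p_{nm})$. Define three nested subsets of $[0,1]^M$:
$$
\begin{aligned}
\mathcal C_{\rm pack}&=\{c:\ \exists P\in\mathcal P\ \forall m,\ \ \max\nolimits_n p_{nm}\ge c_m\},\\
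\mathcal C_{\rm ind}&=\{c:\ \exists P\in\mathcal P\ \forall m,\ \ 1-\textstyle\prod_n(1-p_{nm})\ge c_m\},\\
\mathcal C_{\rm all}&=\{c:\ \exists P\in\mathcal P\ \forall m,\ \ \textstyle\sum_n p_{nm}\ge c_m\}.
\end{aligned}
$$
The last set consists of the thresholds with load at most $N$. The first consists of those for which $[M]$ can be partitioned into bins $B_1,\dots,B_N$ with $c(B_n)\le1$. We measure the distance to it by
$$\Delta_{\rm pack}(c)=\min\{\gamma\ge0:[c-\gamma\mathbf 1]_+\in\mathcal C_{\rm pack}\},$$
and define $\Delta_{\rm ind}$ in the same way.

**Example 1.** Two robots can cover each of three rooms $60\%$ of the time by rotating the unattended room. No two of these thresholds fit in one bin, so $\Delta_{\rm pack}(c)=0.1$.

## III. Offline Design and Online Execution

### A. Offline Design

A *rule* $\pi$ gives each agent a distribution $\pi^n(\cdot\mid\lambda^n)$ on $[M]$, measurable in its copy $\lambda^n\in\mathbb R_+^M$. Agents may have different rules, and no continuity is required. A *deterministic* rule has the form $a^n=f_n(\lambda^n)$.

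The training stage in [3] seeks a rule that maximizes $\lambda^\top\mathbb E[r(a)-c]$ when all copies equal $\lambda$. The maximizers do not depend on $c$. We allow arbitrary rules, and treat both those tailored to $c$ and those chosen without knowing it.

### B. Online Execution

After rescaling the multipliers by $\alpha/\eta$, the update of [3] with step size $\eta$ and contraction parameter $\alpha\in(0,1)$ becomes
$$\lambda_{k+1}=\big[(1-\alpha)\lambda_k+\alpha\,(c-r(a_k))\big]_+ .\tag{1}$$
It preserves $[0,1]^M$. An *execution with disagreement $\sigma$* starts from any $\lambda_0\in[0,1]^M$ and supplies copies, possibly depending on the past, such that
$$\mathbb E\|\lambda_k^n-\lambda_k\|_\infty\le\sigma\qquad\text{for all }n,k.\tag{2}$$
Given the past and the copies, the agents draw $a_k^n\sim\pi^n(\cdot\mid\lambda_k^n)$ independently.

Condition (2) is the conclusion of [3, Proposition 3] with $\sigma=d_G/(pT_0)$. Here $d_G$ is the graph diameter, $p$ the link probability and $T_0$ the rollout length. This value of $\sigma$ does not shrink with $\alpha$.

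The *worst-case violation* of a rule is
$$e(\pi,c)=\sup\ \max_m\ \limsup_{T\to\infty}\Big[c_m-\frac1T\sum_{k<T}\mathbb E\,r_m(a_k)\Big]_+,$$
where the supremum runs over all executions with disagreement $\sigma$. Our upper bounds use the following version of the drift argument in [3].

**Proposition 1.** *Let $\gamma,\kappa\ge0$, $b=[c-\gamma\mathbf 1]_+$ and $y_k=[\lambda_k-\gamma\mathbf 1]_+$. If every execution satisfies $\mathbb E[y_k^\top(b-r(a_k))]\le\kappa$ for all $k$, then $e(\pi,c)\le\gamma+\sqrt{\alpha M+\kappa}$.*

*Proof.* See Appendix A. ∎

When $\sigma=0$, covering the $N$ largest multipliers satisfies this hypothesis with $\gamma=\kappa=0$ for every $c\in\mathcal C_{\rm all}$. Exact agreement therefore supports load $N$, with error $\sqrt{\alpha M}$.

**Remark 1.** Our rules coordinate through the multipliers alone, with no additional memory, clock or shared randomness. The lower bounds are worst-case over the initial multiplier and over copies satisfying (2). They do not describe typical samples of the Bernoulli network, and do not contradict the conditional theorem of [3]. They determine what can be concluded about such rules from (2).

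## IV. Feasibility Analysis

### A. Main Results

**Theorem 1.** *Let $\sigma>4\alpha M$. For every $c\in[0,1]^M$,*
$$\Delta_{\rm pack}(c)\ \le\ \inf_{f\ \text{deterministic}}e(f,c)\ \le\ \Delta_{\rm pack}(c)+\sqrt{\alpha M+2N\sigma}.$$
*The upper bound is achieved by a rule that confines each agent to a private set of regions.*

*Proof.* See Section IV-B. ∎

Letting $\alpha\to0$ and then $\sigma\to0$, the optimal violation tends to $\Delta_{\rm pack}(c)$. It vanishes exactly for packable thresholds. The lower bound uses only copies that satisfy $0\le\lambda_k^n-\lambda_k\le\sigma\mathbf 1$ surely, so their errors have the same sign as those caused by lost gossip messages.

A smooth randomized rule does not escape the lower bound if it is trained accurately.

**Corollary 1.** *Let $\beta>0$. Suppose that, whenever all agents hold the same $\mu\in[0,1+\sigma]^M$, the rule $\pi$ satisfies $\mathbb E[\mu^\top r(a)]\ge\max_a\mu^\top r(a)-\beta$. If $\sigma\ge4\alpha M+2\sqrt{2N\beta}$, then*
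$$e(\pi,c)\ge\Delta_{\rm pack}(c)-\sqrt{2N\beta}.$$

*Proof.* See Appendix C. ∎

Private territories must be chosen with knowledge of $c$. The next result gives the exact load when one rule has to serve all thresholds.

**Theorem 2.** *Let $K=\lceil N/2\rceil$.*

*(a) There is a constant $C=C(N,M)$ such that, for each $\sigma>0$, a single deterministic rule $f$ satisfies*
$$e(f,c)\le\sqrt{\alpha M+C\sqrt\sigma}$$
*for all $\alpha\in(0,1)$ and all $c\in[0,1]^M$ with $\|c\|_1\le K$.*

*(b) Let $\sigma>4\alpha M$ and $s\in(0,1]$. For every deterministic rule $f$ there is a $c$ with $\|c\|_\infty<1$ and $\|c\|_1\le K+s$ such that*
$$e(f,c)\ge\frac{s}{3(N+1)}.$$

*Proof.* See Section IV-C. ∎

For unrestricted randomized rules, the answer follows from a simpler fixed-point argument.

**Proposition 2.** *If $\sigma>\frac12\sqrt{\alpha M}$, then $\min_\pi e(\pi,c)=\Delta_{\rm ind}(c)$. The minimum is attained by a rule that ignores the multipliers.*

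*Proof.* See Appendix D. ∎

To compare these regions with the condition $\|c\|_1\le N-1$, define the *guaranteed load* of a region as the largest $\ell$ such that it contains every $c\in[0,1)^M$ with $\|c\|_1\le\ell$.

**Corollary 2.** *The guaranteed load of $\mathcal C_{\rm pack}$ is $(N+1)/2$, which is below $N-1$ for $N\ge4$. That of $\mathcal C_{\rm ind}$ is at least $3N/4$. It is below $N-1$ for $N\ge14$, and below $0.906N$ when $4\mid N$ and $M\ge5N/4$.*

*Proof.* See Appendix E. ∎

### B. Proof of Theorem 1 and Supporting Results

Near a given multiplier, errors in its copy can steer agent $n$ to any region in some set $A_n$. We first show that, for unpackable thresholds, the agents can always be steered to underserve some regions. We then make this steering continuous, and use a fixed point to find a multiplier at which it can go on forever.

**Lemma 1.** *Let $b\in[0,1]^M\setminus\mathcal C_{\rm pack}$ and let $A_1,\dots,A_N\subseteq[M]$ be nonempty. There is a nonempty $R\subseteq[M]$ with the following property. The agents in $J=\{n:A_n\cap R\neq\emptyset\}$ have a joint distribution $\tau$ of actions $a^n\in A_n\cap R$ under which every $m\in R$ is occupied with probability less than $b_m$.*

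*Proof.* Let $I=\{m:b_m>0\}$. A *configuration* consists of:

- disjoint sets $B_n\subseteq A_n\cap I$ with $b(B_n)\le1$;
- a root $m_0\in I\setminus\bigcup_nB_n$;
- a list of distinct agents $n_1,\dots,n_j$, possibly empty, such that each $A_{n_i}$ meets $R_{i-1}$, where $R_i=\{m_0\}\cup B_{n_1}\cup\dots\cup B_{n_i}$.

Since $b$ is not packable, every choice of the sets $B_n$ admits a root. Choose a configuration that lexicographically minimizes
$$\Big(\big|I\setminus\textstyle\bigcup_nB_n\big|,\ |B_{n_1}|,\dots,|B_{n_j}|,\ \infty\Big),\tag{3}$$
and put $R=R_j$. Any unlisted agent whose set meets $R$ could be appended, which would decrease (3). Hence $J=\{n_1,\dots,n_j\}$.

For $1\le i\le j$, pick $m_i\in A_{n_i}\cap R_{i-1}$ and put $C_i=B_{n_i}\cup\{m_i\}$. We claim that $b(C_i)>1$. Otherwise we can move $m_i$ into $B_{n_i}$. If $m_i=m_0$, then a new root and the empty list give a configuration with a smaller first entry in (3). If $m_i\ne m_0$, it came from some $B_{n_l}$ with $l<i$. The sets $R_0,\dots,R_{l-1}$ are unchanged, so the list $n_1,\dots,n_l$ remains valid. Its entry $|B_{n_l}|$ has decreased, and all earlier entries are the same. Both cases contradict minimality.

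Define the distribution $q_i(m)=b_m/b(C_i)$ on $C_i$, extended by zero. By the claim, $q_i(m)<b_m$ for all $m\in R$. On an atomless probability space, we construct $a^{n_i}\sim q_i$ in order, so that after step $i$ each region $m$ is occupied with probability $\max_{l\le i}q_l(m)$.

At step $i$, let $E$ be the event that an earlier agent occupies $m_i$. Choose an event $E'$ of probability $q_i(m_i)$ that contains $E$ or is contained in it. Set $a^{n_i}=m_i$ on $E'$, and divide the complement of $E'$ among the regions of $B_{n_i}$ according to $q_i$. Earlier agents act in $R_{i-1}$, which is disjoint from $B_{n_i}$, so the invariant is preserved.

The final joint law is $\tau$. If $j=0$, then $R=\{m_0\}$ is occupied with probability $0<b_{m_0}$. ∎

The set $R$ can jump when the sets $A_n$ change. The next lemma nevertheless gives a continuous way of failing. It relies on the fact that $\tau$ keeps inside $R$ *every* agent that can reach $R$.

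**Lemma 2.** *For $b\in[0,1]^M\setminus\mathcal C_{\rm pack}$ there is a continuous map $W:\mathcal P\to[0,1]^M$ such that, for every $P$,*
$$W(P)\in\operatorname{conv}\{r(a):p_{na^n}>0\text{ for all }n\}\qquad\text{and}\qquad W(P)\not\ge b.$$

*Proof.* For $A=(A_1,\dots,A_N)$, let $Z(A)$ be the set of distributions $\nu$ on $A_1\times\dots\times A_N$ that *underserve* some region $m$, meaning $\mathbb E_\nu r_m<b_m$. We show that $Z(A)$ is nonempty and contractible.

Take $R$, $J$ and $\tau$ from Lemma 1. Given any distribution $\nu$ on $A_1\times\dots\times A_N$, define $\Phi(\nu)$ by sampling from $\nu$ and replacing the actions of the agents in $J$ by an independent sample from $\tau$. The map $\Phi$ is affine and has two properties.

1. The distribution $\Phi(\nu)$ underserves every $m\in R$, because agents outside $J$ cannot enter $R$.
2. For $m\notin R$ we have $\mathbb E_{\Phi(\nu)}r_m\le\mathbb E_\nu r_m$, because the replaced actions all lie in $R$.

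Thus any region underserved by $\nu$ is underserved along the whole segment from $\nu$ to $\Phi(\nu)$. The identity of $Z(A)$ is therefore homotopic to $\Phi$ within $Z(A)$. The image of $\Phi$ lies in the set of distributions that underserve every region of $R$, which is a nonempty convex subset of $Z(A)$. Hence $Z(A)$ is contractible.

The faces of $\mathcal P$ are the sets $F_A$ of matrices whose $n$th row is supported in $A_n$. We build a continuous map $P\mapsto\nu(P)$ with $\nu(F_A)\subseteq Z(A)$ by induction on the dimension of the face. At a vertex, $Z(A)$ is nonempty. For a larger face $F_A$, each boundary face $F_{A'}$ is already mapped into $Z(A')\subseteq Z(A)$. Contractibility lets us extend the map over $F_A$.

Set $W(P)=\mathbb E_{\nu(P)}r$. Both required properties follow by considering the smallest face containing $P$. ∎

We now connect this construction to the dynamics. Fix $\rho>0$ and define the open *window*
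$$\mathcal O(\lambda)=\lambda+(2\alpha M,\ 2\alpha M+\rho)^M,\qquad\lambda\in[0,1]^M.$$
Let $f_1,\dots,f_N$ be defined on a set $D\subseteq\mathbb R^M_+$ that meets every window. We take $D=\mathbb R_+^M$ except in Appendix C. Put
$$A_n(\lambda)=f_n\big(D\cap\mathcal O(\lambda)\big).$$
For each $n$, the sets $\{\lambda:m\in A_n(\lambda)\}$, $m\in[M]$, form an open cover of $[0,1]^M$. Partitions of unity give a continuous map $\lambda\mapsto P(\lambda)\in\mathcal P$ such that
$$p_{nm}(\lambda)>0\ \Longrightarrow\ m\in A_n(\lambda).\tag{4}$$

**Lemma 3.** *Suppose that $w\in\operatorname{conv}\{r(a):a\in\prod_nA_n(\lambda^*)\}$ and $\lambda^*=[c-w]_+$. Starting from $\lambda_0=\lambda^*$, there is a fixed sequence of copies in $D$ under which the average reward of $f$ converges to $w$ and*
$$0\le\lambda_k^n-\lambda_k\le(4\alpha M+\rho)\mathbf 1\qquad\text{for all }n,k.$$

*Proof.* See Appendix B. ∎

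*Proof of Theorem 1.* For the lower bound, fix $f$ and put $\rho=\sigma-4\alpha M$. Take any $0\le\gamma<\Delta_{\rm pack}(c)$, and apply Lemma 2 to $b=[c-\gamma\mathbf 1]_+$. By Brouwer's theorem, the continuous map
$$\lambda\mapsto[c-W(P(\lambda))]_+$$
has a fixed point $\lambda^*\in[0,1]^M$. By (4), Lemma 3 applies to $w=W(P(\lambda^*))$ and gives an execution with disagreement $\sigma$ and average reward $w$. Some $m$ has $0\le w_m<b_m$, so $c_m-w_m>\gamma$. Hence $e(f,c)\ge\Delta_{\rm pack}(c)$.

For the upper bound, let $\gamma=\Delta_{\rm pack}(c)$ and pack $b=[c-\gamma\mathbf 1]_+$ into bins $B_1,\dots,B_N$. Since $M>N$, we may take them nonempty. Agent $n$ visits a region of $B_n$ with the largest entry in its copy. The agents never collide, so with $y_k=[\lambda_k-\gamma\mathbf 1]_+$,
$$y_k^\top(b-r(a_k))\le\sum_n\Big(\max_{m\in B_n}(y_k)_m-(y_k)_{a_k^n}\Big)\le2\sum_n\|\lambda_k^n-\lambda_k\|_\infty .$$
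Proposition 1 applies with $\kappa=2N\sigma$. ∎

Under this rule, each agent reads only the multipliers of regions that nobody else visits. It can compute them from its own observations.

**Remark 2.** The acute-angle inequality underlying the analysis in [3] is obstructed for every $\sigma>0$, regardless of $\alpha$. Let $c\notin\mathcal C_{\rm pack}$, take $b=c$, and use the windows $\lambda+(0,\sigma)^M$. Normalizing the nonzero vector $[c-W(P(\lambda))]_+$ gives a continuous self-map of the unit simplex. At a fixed point, $\lambda^\top(W(P(\lambda))-c)<0$. So every deterministic rule has $\lambda^\top(r(a)-c)<0$ for some $\lambda$ in the simplex and some copies within $\sigma$ of it.

### C. Proof of Theorem 2

For part (a) we use two teams. The first has $K$ agents and occupies $K$ distinct regions whose multipliers are not much below the $K$th largest. The second has $K-1$ agents and occupies every region whose multiplier is well above the $K$th largest. Note that $2K-1\le N$. A remaining agent, if any, stays in region 1.

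We use the connectivity of deleted products of a simplex [14], [15]. For $1\le j\le|U|$, let $\mathcal D(j,U)$ be the space of $j$-tuples of probability vectors on a finite set $U$ with pairwise disjoint supports. This space is nonempty and $(|U|-j-1)$-connected. Consequently, a continuous map into it from the boundary of a cube of dimension at most $|U|-j$ extends over the cube.

*Proof of Theorem 2(a).* Describe a face of $[0,1]^M$ by the set $O$ of coordinates fixed at one and the set $F$ of free coordinates. The other coordinates are zero. Both maps below are built face by face, in order of increasing dimension.

*First team.* Let $Q$ be the set of $u\in[0,1]^M$ with at least $K$ entries equal to one. To its face $(O,F)$ assign the target $\mathcal D(K,O\cup F)$. The target of a subface is contained in this one, and $|F|\le|O\cup F|-K$, so each extension exists. We obtain continuous probability vectors $x^1(u),\dots,x^K(u)$ with disjoint supports contained in $\{m:u_m>0\}$.

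*Second team* (omitted if $K=1$). Let $Q'$ be the set of $z\in[0,1]^M$ with at most $K-1$ nonzero entries. The target of its face $(O,F)$ consists of the tuples $(q^1,\dots,q^M)$ of probability vectors on the $K-1$ agents such that those indexed by $O$ have disjoint supports. This is a product of simplices, times $\mathcal D(|O|,[K-1])$ when $O\ne\emptyset$. Passing to a subface can only enlarge $O$, and so can only shrink the target. Also $|F|\le K-1-|O|$, so each extension exists. We obtain continuous vectors $q^m(z)$ whose supports are disjoint among the regions with $z_m=1$.

By uniform continuity, there is $\theta=\theta(N,M)\in(0,\frac12]$ such that changing $u$ or $z$ by at most $2\theta$ in maximum norm changes every entry of these vectors by less than $1/M$.

*The rule.* Put $\delta=\sqrt\sigma$, and let $t(\lambda)$ be the $K$th largest entry of $\lambda$. With $\operatorname{clip}$ denoting projection onto $[0,1]$, define
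$$u_m(\lambda)=\operatorname{clip}\Big(1+\frac{\lambda_m-t(\lambda)}\delta\Big),\qquad z_m(\lambda)=\operatorname{clip}\Big(\frac{\lambda_m-t(\lambda)}\delta\Big).$$
These maps take values in $Q$ and $Q'$ respectively, and are $(2/\delta)$-Lipschitz in maximum norm.

Agent $n$ of the first team visits the first region maximizing $x^n(u(\lambda^n))$. Agent $n$ of the second team visits the region $m$ with $z_m(\lambda^n)=1$ and $q_n^m(z(\lambda^n))>0$. There is at most one such region. If there is none, the agent visits region 1.

*Analysis.* Suppose that all copies are within $\theta\delta$ of $\lambda$, and write $t=t(\lambda)$. The region chosen by agent $n$ of the first team has weight at least $1/M$ in $x^n(u(\lambda^n))$, hence positive weight in $x^n(u(\lambda))$. So this team occupies $K$ distinct regions with $\lambda_m>t-\delta$.

Let $S=\{m:\lambda_m\ge t+2\delta\}$, which has at most $K-1$ elements. For $m\in S$, some agent $n$ of the second team has $q_n^m(z(\lambda))\ge1/M$. Then $q_n^m(z(\lambda^n))>0$. Moreover $z_m(\lambda^n)=1$, because $2\delta-2\theta\delta\ge\delta$. This agent therefore occupies $m$.

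Thus all of $S$ is occupied, together with at least $K-|S|$ other regions with $\lambda_m>t-\delta$. Since $\lambda^\top c$ is at most the sum of the $K$ largest entries of $\lambda$,
$$\lambda^\top c\le\lambda(S)+(K-|S|)(t+2\delta)\le\lambda^\top r(a)+3K\delta.$$
By (2) and Markov's inequality, some copy is farther than $\theta\delta$ from $\lambda_k$ with probability at most $N\sigma/(\theta\delta)$. On that event we still have $\lambda_k^\top(c-r(a_k))\le K$. Proposition 1 applies with $\gamma=0$ and $\kappa=K(3+N/\theta)\sqrt\sigma$. ∎

Part (b) finds a multiplier at which the undecided agents form a forest on the regions. The use of a weighted agent–region graph follows the multilabeled Sperner arguments in [8].

*Proof of Theorem 2(b).* Take $P(\lambda)$ from (4), with $\rho=\sigma-4\alpha M$. Define $h_m(\lambda)=[1-\sum_np_{nm}(\lambda)]_+$ for $m\le N+1$, and $h_m(\lambda)=0$ otherwise. The entries of $P$ sum to $N$, so $\|h\|_1\ge1$. The map
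$$\lambda\mapsto \frac s3\,\frac{h(\lambda)}{\|h(\lambda)\|_1}$$
has a fixed point $\lambda^*\in[0,1]^M$. Let $U\subseteq[N+1]$ be its support. Every column of $P(\lambda^*)$ indexed by $U$ has sum less than one.

Consider the rows of $P(\lambda^*)$ supported in $U$. Whenever their bipartite support graph contains a cycle, alternately add and subtract mass along it until an entry vanishes. This preserves row and column sums, and eventually leaves a forest. Every entry is less than one, so each of these rows retains at least two positive entries.

Choose two such entries in each row and join the corresponding regions by an edge. The resulting graph on $U$ is a forest. Color it properly with classes $U_1$ and $U_2$, where $|U_1|\le\lfloor(N+1)/2\rfloor=K$.

For $i=1,2$, let $a^{(i)}$ send each of these agents to its endpoint in $U_i$. Send every other agent to a region outside $U$ in the support of its row. By (4), both actions lie in $\prod_nA_n(\lambda^*)$. Put
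$$w=(1-\tfrac s2)\,r(a^{(1)})+\tfrac s2\,r(a^{(2)}).$$
On $U$ we have $w_m\le1-s/2$. Since $|U|\le2K+1$,
$$w(U)\le(1-s)|U_1|+\tfrac s2|U|\le K+\tfrac s2 .$$
Define $c=w+\lambda^*$ on $U$, and $c=0$ elsewhere. Then $\|c\|_\infty\le1-s/6$, $\|c\|_1\le K+5s/6$ and $[c-w]_+=\lambda^*$. Lemma 3 gives $e(f,c)\ge\|\lambda^*\|_\infty\ge s/(3(N+1))$. ∎

## V. Numerical Example

Take $N=5$ and $M=6$, as in the experiments of [3], and give all regions the same threshold $x$. The following values are computed from the formulas above, without simulation.

| Setting | Largest $x$ |
|---|---|
| Exact agreement | $5/6\approx0.833$ |
| Small disagreement, best randomized rule | $\approx0.755$ |
| The condition $\lVert c\rVert_1\le N-1$ of [3] | $2/3\approx0.667$ |
| Small disagreement, best deterministic rule | $1/2$ |

The randomized value solves $x^5=1-x$, and is an upper bound by (5) in Appendix E. It is attained when agent $n$ visits region $n$ with probability $x$ and region 6 otherwise.

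At $x=2/3$ and $\sigma>4\alpha M$, every deterministic rule has worst-case violation at least $1/6$. In contrast, the thresholds $(0.1,0.2,\dots,0.6)$ tested in [3] fit into three bins, so that experiment does not encounter the obstruction.

## VI. Conclusion

We determined what a bound on multiplier disagreement guarantees for assignment rules under slow contractive dual updates. Deterministic rules can guarantee exactly the packable thresholds, and randomized rules exactly those attainable by fixed independent choices. In both cases, once the thresholds are known, communication adds nothing to the limiting worst-case guarantee. It has a role when the rule is fixed before the thresholds, and the optimal deterministic load is then $\lceil N/2\rceil$.

A guarantee beyond these regions must use more than (2), for example exact consensus, a shared clock, a prescribed initial multiplier or the distribution of the gossip errors. We have not determined the optimal deterministic violation for $0<\sigma\le4\alpha M$, or the optimal load of a single randomized rule serving all thresholds.

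## Appendix

### A. Proof of Proposition 1

By (1), $0\le y_{k+1}\le[(1-\alpha)y_k+\alpha(b-r(a_k))]_+$. Taking squared norms and expectations gives
$$\mathbb E\|y_{k+1}\|_2^2\le(1-\alpha)^2\,\mathbb E\|y_k\|_2^2+2\alpha(1-\alpha)\kappa+\alpha^2M .$$
Hence $\limsup_k\mathbb E\|y_k\|_2^2\le\kappa+\alpha M$. Dropping the projection in (1) gives
$$c-r(a_k)\le\lambda_k+\frac{\lambda_{k+1}-\lambda_k}\alpha\le\gamma\mathbf 1+y_k+\frac{\lambda_{k+1}-\lambda_k}\alpha .$$
Average over $k<T$. The last term telescopes and vanishes as $T\to\infty$. The bound $\mathbb E(y_k)_m\le(\mathbb E\|y_k\|_2^2)^{1/2}$ finishes the proof. ∎

### B. Proof of Lemma 3

By Carathéodory's theorem, $w=\sum_{i=0}^M\omega_i\,r(a^{(i)})$ for a probability vector $\omega$ and actions $a^{(i)}\in\prod_nA_n(\lambda^*)$.

Set $g_0=0\in\mathbb R^{M+1}$. Let $i_k$ index a largest entry of $g_k+\omega$, and obtain $g_{k+1}$ from $g_k+\omega$ by subtracting one from that entry. The entries of $g_k$ sum to zero, so the selected entry is positive. By induction, all entries of $g_k$ are at least $-1$. Hence the sum of any subset of them lies in $[-M,M]$.

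In rollout $k$, supply copies in $D\cap\mathcal O(\lambda^*)$ that produce the action $a^{(i_k)}$. Each entry of $G_k=\sum_{j<k}(w-r(a_j))$ is a subset sum of $g_k$, so $\|G_k\|_\infty\le M$.

Put $d_k=\lambda_k-\lambda^*-\alpha G_k$ and $v=[w-c]_+$. Since $c-w=\lambda^*-v$, equation (1) reads, entrywise,
$$d_{k+1}=\max\big\{(1-\alpha)d_k-\alpha^2G_k-\alpha v,\ \ -\lambda^*-\alpha G_{k+1}\big\},\qquad d_0=0 .$$
Induction gives $(d_k)_m\le\alpha M$ for all $m$, and $(d_k)_m\ge-\alpha M$ when $v_m=0$. When $v_m>0$, we have $(\lambda_k)_m\ge0=\lambda_m^*$. In all cases $\|\lambda_k-\lambda^*\|_\infty\le2\alpha M$.

The bounds on the copies now follow from the definition of $\mathcal O(\lambda^*)$. The average reward tends to $w$ because $G_k$ is bounded. ∎

### C. Proof of Corollary 1

Put $\rho=\sqrt{2N\beta}$. Let $D$ contain the points of $[0,1+\sigma]^M$ whose $N$th and $(N+1)$st largest entries differ by at least $\rho/2$. This set meets every window: start at the center of the window, raise the $N$ largest entries by $\rho/4$, and lower the others by $\rho/4$.

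At $\mu\in D$, failing to occupy all of the top $N$ regions costs at least $\rho/2$. So this failure has probability at most $2\beta/\rho=\rho/N$. Given the actions of the others, at most one action of agent $n$ avoids failure. By independence, its most likely action $f_n(\mu)$ has probability at least $1-\rho/N$.

Apply the lower-bound proof of Theorem 1 to $f$, $D$ and $\rho$, and supply the resulting fixed sequence of copies to $\pi$. In each rollout, the joint action differs from that of $f$ with probability at most $\rho$. Each expected reward therefore changes by at most $\rho$.

By (1), the expected maximum-norm distance $\varepsilon_k$ between the two multiplier sequences satisfies $\varepsilon_0=0$ and $\varepsilon_{k+1}\le(1-\alpha)\varepsilon_k+\alpha\rho$. Thus $\varepsilon_k\le\rho$, and the execution of $\pi$ has disagreement at most $4\alpha M+2\rho\le\sigma$. ∎

### D. Proof of Proposition 2

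For the upper bound, take a matrix $P$ witnessing $[c-\Delta_{\rm ind}(c)\mathbf 1]_+\in\mathcal C_{\rm ind}$, and let agent $n$ always sample from row $n$.

For the lower bound, fix $\pi$ and put $\rho=\sigma-\frac12\sqrt{\alpha M}$. With $\xi$ uniform on $[0,\rho]^M$, define
$$\bar p_{nm}(\lambda)=\mathbb E\,\pi^n(m\mid\lambda+\xi),\qquad w_m(\lambda)=1-\prod_n(1-\bar p_{nm}(\lambda)).$$
These functions are continuous, so some $\lambda^*\in[0,1]^M$ satisfies $\lambda^*=[c-w(\lambda^*)]_+$.

Start at $\lambda^*$ and supply the copies $\lambda^*+\xi_k^n$, where the $\xi_k^n$ are independent samples of $\xi$. The rewards are then independent across rollouts, with mean $w=w(\lambda^*)$. We have $\lambda^*=[(1-\alpha)\lambda^*+\alpha(c-w)]_+$, so nonexpansiveness of the projection gives
$$\mathbb E\|\lambda_{k+1}-\lambda^*\|_2^2\le(1-\alpha)^2\,\mathbb E\|\lambda_k-\lambda^*\|_2^2+\alpha^2M/4 .$$
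Thus $\mathbb E\|\lambda_k-\lambda^*\|_2\le\frac12\sqrt{\alpha M}$, and (2) holds. The violation $\gamma=\|[c-w]_+\|_\infty$ satisfies $[c-\gamma\mathbf 1]_+\le w\in\mathcal C_{\rm ind}$. Hence $\gamma\ge\Delta_{\rm ind}(c)$. ∎

### E. Proof of Corollary 2

The packing bound is classical. In a packing with the fewest bins, any two bins have total size greater than one. If more than $N$ bins are needed, averaging over pairs shows that the load exceeds $(N+1)/2$. Conversely, $N+1$ thresholds slightly above $1/2$ need $N+1$ bins.

Now let $\|c\|_1\le3N/4$. Give each region with $c_m>3/4$ its own agent, which wastes less than $1/4$ of that agent's probability mass. Serve the other regions in order, filling the remaining agents one at a time. If the current agent has only $u<c_m$ left, it contributes $u$, and the next agent contributes $v$, where $(1-u)(1-v)=1-c_m\ge1/4$.

The waste at this split is $u+v-c_m=uv$. It is at most $1/4$ because $u(1-u)v(1-v)\le1/16$. Charge it to the agent just exhausted. Each agent is charged at most $1/4$, so running out of agents would force $\|c\|_1>3N/4$. Hence $c\in\mathcal C_{\rm ind}$.

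For the upper bounds, suppose that $P$ covers each of $M'$ regions with probability at least $x\in[\frac12,1)$. Keep those columns and replace each entry by $\min(p_{nm},x)$. Every column still satisfies $\prod_n(1-p_{nm})\le1-x$.

Each row now lies in the polytope $\{p\in[0,x]^{M'}:\sum_mp_m\le1\}$. The concave function $\sum_m\log(1-p_m)$ is minimized at a vertex. A nonzero vertex has either the single nonzero entry $x$ or the two nonzero entries $x$ and $1-x$. So every row satisfies $\prod_m(1-p_{nm})\ge x(1-x)$. Comparing the product over rows with the product over columns yields
$$x^N\le(1-x)^{M'-N}.\tag{5}$$

For $M'=5N/4$, this says $x^4\le1-x$. It fails at $x=0.7248$, where the load is $0.906N$.

For $M'=N+1$ and $x=(N-1)/(N+1)$, the load is $N-1$, and (5) says $x^N\le2/(N+1)$. The left side equals $\exp(-2N\operatorname{artanh}(1/N))$ and increases with $N$. At $N=14$ it exceeds $0.134>2/15$, so (5) fails for all $N\ge14$.

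Since $\mathcal C_{\rm ind}$ is closed, both bounds on the guaranteed load are strict. ∎

## References

[1] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," arXiv:2102.11941.

[2] L. Agorio, S. Van Alen, M. Calvo-Fullana, S. Paternain and J. A. Bazerque, "Multi-agent assignment via state augmented reinforcement learning," *L4DC*, 2024. arXiv:2406.01782.

[3] L. Agorio, S. Van Alen, S. Paternain, M. Calvo-Fullana and J. A. Bazerque, "Cooperative multi-agent assignment over stochastic graphs via constrained reinforcement learning," arXiv:2502.20462.

[4] S. Amaya-Corredor, M. Calvo-Fullana and A. Jonsson, "Scalable constrained multi-agent reinforcement learning via state augmentation and consensus for separable dynamics," *TMLR*, 2026. arXiv:2605.30461.

[5] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Analysis* 37, 1999.

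[6] S. Bubeck, T. Budzinski and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," *COLT*, 2021.

[7] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *COLT*, 2022. arXiv:2202.09653.

[8] F. Meunier and F. E. Su, "Multilabeled versions of Sperner's and Fan's lemmas and applications," arXiv:1801.02044.

[9] J. M. López, J. L. Díaz and D. F. García, "Utilization bounds for EDF scheduling on real-time multiprocessor systems," *Real-Time Systems* 28, 2004.

[10] A. X. Jiang, A. D. Procaccia, Y. Qian, N. Shah and M. Tambe, "Defender (mis)coordination in security games," *IJCAI*, 2013.

[11] P. E. Haxell, "A condition for matchability in hypergraphs," *Graphs and Combinatorics* 11, 1995.

[12] O. Svensson, "Santa Claus schedules jobs on unrelated machines," *SIAM Journal on Computing* 41, 2012.

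[13] G. Debreu, "Market equilibrium," *Proceedings of the National Academy of Sciences* 42, 1956.

[14] I. Bárány, S. B. Shlosman and A. Szűcs, "On a topological generalization of a theorem of Tverberg," *Journal of the London Mathematical Society* (2) 23, 1981.

[15] E. Babson and D. N. Kozlov, "Complexes of graph homomorphisms," *Israel Journal of Mathematics* 152, 2006.
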